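# The Number of Measurements Needed for Stable Tracking of Sparse Signal Sequences with Linear Ramps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements per frame are needed to track the support of a sparse signal sequence in Vaswani's ramp model. The signals have length $m$ and $S_0$ nonzeros. In each frame $S_a$ coefficients enter the support and $S_a$ leave it, and magnitudes move between $0$ and $M$ at rate $r$. One matrix with bounded columns is used throughout, and the noise is arbitrary with norm at most $\epsilon$. Let $K\asymp\max\{S_a,(S_a\epsilon/r)^{2/3},(\epsilon/M)^2\}$. If $m$ is large, $S_0\le m^{0.99}$ and $K/S_0$ is small, the answer has order
$$1+\frac{K\log m}{\log(2+r\sqrt{S_a}/\epsilon)},$$
which does not involve $S_0$. A constant factor below this level, every algorithm, even a batch one, can be forced to make $0.9S_0$ support errors per frame on average. A constant factor above it, a causal algorithm with accurate initial frames never makes more than $O(K)$ errors. Polynomial time suffices with $O(K\log(m/K))$ measurements. We also study coefficients with unequal rates, where tracking on average and reconstruction in the worst case have different costs.

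## I. Introduction

Recursive compressive sensing (CS) uses earlier reconstructions to recover the current sparse signal from fewer measurements. Errors can be passed from one frame to the next, so the main theoretical question is whether they stay bounded. Following [1], we call an algorithm *stable* if its support error has a time-invariant bound that is small relative to the support size.

Vaswani [1] proved stability of modified-CS [4], and of two related algorithms, when coefficients grow and decay at rate $r$. Theorem 1 of [1] assumes $r\ge8.79\epsilon$ and a restricted isometry condition of order $S_0+3S_a$. This condition takes on the order of $S_0\log(m/S_0)$ measurements. Remark 4 of [1] also describes a tradeoff between $r$ and the number of measurements, $n$. When $r$ is lowered at fixed $n$, the error level should first rise, and then stability should be lost. The evidence given is a set of sufficient conditions and a simulation.

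In this work we find that tradeoff, optimized over all matrices and all algorithms, for the generative model simulated in [1]. The eventual loss of stability is unavoidable. Its location is governed by $K$, the number of recent additions that the noise can conceal, and not by $S_0$.

### A. Related Work

The closest work is that of Zhan and Vaswani [2], surveyed in [3]. They extend [1] to more general signals under restricted isometry conditions of order at least $S_0$. They also show that this order is necessary for their two algorithms [2, Remark 3.4], but this does not constrain other algorithms. The tracking bounds for soft thresholding in [5] also need order at least $S_0$.

Applying CS to temporal differences or innovations is a known way to use fewer measurements [6], [7]. With noise, the errors of the decoded differences add up over time. Our algorithm prevents this by a rounding step modeled on phase unwrapping.

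Static lower bounds compare the entropy of the support with the information in one measurement vector [8], [9]. Applied to the $S_a$ additions of one frame, they concern only $S_a$ errors. We compare entropy *rates*, as in the data-rate theorems of control [10]. Our noise is built by midpoint refinement, as in Lévy's construction of Brownian motion. The exponent $2/3$ is the small-ball exponent of integrated Brownian motion [11]. For large $r$ we use the random coding argument for superimposed codes [12]. We know of no earlier measurement threshold for this model that holds over all algorithms.

### B. Paper Organization

Sec. II defines the problem and summarizes the results, and Sec. III gives the signal model. Sec. IV contains the lower bound and Sec. V the matching upper bounds. Sec. VI treats unequal rates, and Sec. VII concludes. The longer proofs are in the Appendix.

## II. Notation, Problem Definition and Overview of Results

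### A. Notation and Problem Definition

We write $\|\cdot\|$ for the $\ell_2$ norm and $H$ for entropy in nats. The letters $c,C$ denote positive absolute constants whose values may change. Numbered constants are fixed.

The observations are
$$y_t=Ax_t+w_t,\qquad \|w_t\|\le\epsilon,\qquad t\ge1,\tag{1}$$
where $\epsilon>0$ and $A$ is $n\times m$. Let $\delta_S$ be the least $\delta$ such that $|\|A\xi\|^2-\|\xi\|^2|\le\delta\|\xi\|^2$ for all $\xi$ with at most $S$ nonzeros. *All matrices have columns of norm at most 2.* This fixes the scale of the noise, and it holds whenever $\delta_1\le1$.

Let $N_t$ be the support of $x_t$. The support error of an estimate $\hat N_t$ is its number of misses plus extras,
$$\mathrm{err}_t:=|N_t\setminus\hat N_t|+|\hat N_t\setminus N_t|.$$

A ramp lasts $d$ frames, so $M=dr$. We assume throughout that $(2d-1)S_a\le S_0\le m/10$.

**Definition 1 ($\tau$, $K$, $R$).** Let $F(h):=S_ah\min(h,d)^2r^2$. Let $\tau$ be the least number in $\{1,2,4,\dots\}$ with $F(\tau)\ge\epsilon^2$. Set
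$$K:=\tau S_a,\qquad R:=r\sqrt{S_a}/\epsilon.$$

Roughly, $\tau$ is the time that new coefficients need to reach, jointly, the energy of the noise. Solving $F(h)=\epsilon^2$ shows that $K$ is within a factor 2 of
$$\max\{S_a,\ (S_a\epsilon/r)^{2/3},\ (\epsilon/M)^2\}.$$

**Definition 2 (stability).** Let $t_0:=\tau+6d$. A causal algorithm receives initial estimates $\tilde x_t$ with $\|\tilde x_t-x_t\|\le8.79\epsilon$ for $0\le t\le t_0$. It computes $\hat N_t$ from these and $y_1,\dots,y_t$. It is *stable with bound $E$* if $\mathrm{err}_t\le E$ for all $t>t_0$ and all allowed signals, initial estimates and noise.

Simple CS with extra initial measurements provides such estimates [1, Corollary 2].

### B. Overview of Results

For the model of Sec. III, with $m/S_0$ and $S_0/K$ large enough, we prove the following.

1. If $n\le cK\log(m/S_0)/\log(2+R)$, some noise forces a mean support error of at least $0.9S_0$ on every algorithm (Theorem 1).
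2. With equal rates, a polynomial-time algorithm is stable with bound $CK$ whenever $\delta_{CK}\le1/2$ (Theorem 2). For large $R$, exhaustive search saves a further factor $\log R$ in $n$ (Theorem 3).
3. Suppose that the rates vary in $[r,2r]$ and $4dS_a\le S_0$. For random sequences, restricted isometry of order $O(K)$ still keeps the expected error below any fixed fraction of $S_0$ (Theorem 4). If $M\ge\epsilon$, a worst-case *reconstruction* error of $O(\epsilon)$ needs $n\ge cS_0\log(m/S_0)$ (Theorem 5).

## III. Signal Model for Studying Stability

We describe each stay of a coefficient in the support as a *pulse*. A pulse has an index $i$, a sign $\sigma$, a gain $g\in[1,2]$, an integer start time $a$, and an integer descent time $b\ge a+d$. It contributes
$$\sigma g r\,[(t-a)_+-(t-a-d)_+-(t-b)_++(t-b-d)_+]$$
to $(x_t)_i$. It is *alive* for $a<t<b+d$ and on its *plateau* for $a+d\le t\le b$. Its four *corners* are $a$, $a+d$, $b$ and $b+d$.

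**Signal Model 1.** The signal is a sum of pulses that obey the following rules.

1. *(initial time)* At $t=0$ there are $S_0$ alive pulses, at distinct indices. For each $1\le j\le d-1$, there are $S_a$ rising pulses with $a=-j$ and $S_a$ falling pulses with $b=-j$. The rest are on their plateaus.
2. *(addition)* Each $t\ge0$ is the start time of $S_a$ pulses, at distinct indices outside $N_t$.
3. *(decrease)* Each $t\ge0$ is the descent time of $S_a$ of the pulses then on their plateaus.

We say *equal rates* when all gains are 1. In the *random model*, the choices in rules 2 and 3 are uniform, and all signs are independent and uniform. The gains of the initial pulses, and of the $j$-th pulse started at each time, are arbitrary but fixed in advance.

Thus $|N_t|=S_0$ at all times. The random model with equal rates is Generative Model 1 of [1]. Define
$$v_t:=x_t-x_{t-1},\qquad z_{t,h}:=x_{t+h}-2x_t+x_{t-h}\quad(t\ge h\ge1).$$

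**Proposition 1 (simple facts).**

1. There are $4S_a$ corners at each $t\ge1$. A pulse contributes to $z_{t,h}$ only if it has a corner in $(t-h,t+h)$. So at most $8hS_a$ pulses contribute, each by at most $4\min(h,d)r$.
2. With equal rates, $v_t$ has entries in $\{0,\pm r\}$, $\|v_t\|_1\le2S_aM$, and $\|v_{t+1}-v_t\|_1\le4S_ar$.
3. We have $\epsilon\le\sqrt K\min(\tau,d)r$ and $F(\tau)\le\max(8,R^2)\epsilon^2$. Also, $F(h)\le2\epsilon^2h/\tau$ for $1\le h\le\tau/2$.
4. Let $\mu:=S_0/S_a$. In the random model, the lifetime $L:=b+d-a-1$ of a new pulse is $2d-2$ plus a geometric variable of mean $\mu-2d+2$. So $\mathbb EL=\mu$ and $\mathbb EL^2\le2\mu^2$.

*Proof:* Facts 1 and 2 follow from the pulse formula. Fact 3 follows from the minimality of $\tau$, since $F(h)/h$ is nondecreasing and $F(2h)\le8F(h)$. Fact 4 holds because $S_0-(2d-2)S_a$ pulses are on their plateaus at every time. ∎

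## IV. Instability of Every Algorithm Below the Threshold

New indices arrive at about $S_a\log(m/S_0)$ nats per frame, at least. We construct noise under which the observations carry only $O(n\log(2+R))$ nats *per $\tau$ frames*. Let $\Lambda:=(\epsilon/\sqrt n)\mathbb Z^n$. Every point of $\mathbb R^n$ is within $\epsilon/2$ of $\Lambda$.

**Lemma 1.** A random vector $\xi\in\Lambda$ satisfies
$$H(\xi)\le n\,[1+\log(3+2\mathbb E\|\xi\|/\epsilon)]\le n\,(3+2\mathbb E\|\xi\|/\epsilon).$$

*Proof:* Let $\nu:=1+\mathbb E\|\xi\|/\epsilon$. The integer vector $k:=\sqrt n\,\xi/\epsilon$ has $\mathbb E\|k\|_1\le n\nu$. Bound its entropy by its cross entropy against the law proportional to $e^{-\|k\|_1/\nu}$. That law has normalizing constant at most $(1+2\nu)^n$. ∎

**Lemma 2 (low-entropy observations).** Assume the random model. For every $A$ there is a noise sequence satisfying (1), and determined by the signal sequence, such that
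$$H(y_1,\dots,y_T)\le Cn\log(2+R)\,T/\tau+O(1).$$
Here $O(1)$ denotes a term that is bounded as $T\to\infty$.

*Proof:* See Appendix A. We quantize $Ax_t$ every $\tau$ frames, interpolate linearly, and repair the rare large deviations.

### A. Instability result

**Theorem 1 (loss of the support).** Assume the random model, with any gains. Suppose that $m\ge CS_0$ and
$$n\le\frac{c\,K\log(m/S_0)}{\log(2+R)}.$$
Fix any $A$ and use the noise of Lemma 2. Then, for all large $T$, every algorithm that computes $\hat N_1,\dots,\hat N_T$ from $y_1,\dots,y_T$ and the exact signals $x_0,\dots,x_{t_0}$ satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{err}_t\ge0.9\,S_0.$$

*Proof:* See Appendix B. The support is largely renewed every $20\mu$ frames. Recovering a tenth of each renewed support takes more information than Lemma 2 allows.

### B. Discussion

The empty estimate has error $S_0$, so below the threshold no algorithm does much better than ignoring the data. This holds for the random signals of [1], not only for specially chosen ones. The conclusion is also unchanged if $t_0$ is replaced by any other fixed number, so a longer initialization does not help.

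Sequences with equal rates satisfy the more general Signal Model 1 of [1]. The theorem therefore limits every worst-case guarantee for that model too.

## V. Stability Above the Threshold

This section assumes equal rates. With $n$ of order $K\log m$, simple CS cannot in general recover $x_t$. When $d\gg\tau$ it cannot recover $v_t$ either, since $v_t$ has $2dS_a\gg K$ nonzeros.

We use two coupled recursions. The first tracks $D_t:=x_t-x_{t-\tau}$, which lies near $\tau r\mathbb Z^m$. Its output determines $x_t$ approximately modulo $M$. The second recursion finds the missing multiples of $M$.

Let $\mathrm{CS}(y,\eta)$ be any minimizer of $\|\beta\|_1$ subject to $\|y-A\beta\|\le\eta$. Let $\sigma_s(\xi)$ be the $\ell_1$ distance from $\xi$ to the set of $s$-sparse vectors.

**Lemma 3 (CS error bound [13, Theorem 6.12]).** If $\delta_{2s}\le1/2$ and $\|y-A\xi\|\le\eta$, then $\hat\xi:=\mathrm{CS}(y,\eta)$ satisfies
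$$\|\hat\xi-\xi\|_1\le C_1(\sigma_s(\xi)+\sqrt s\,\eta),\qquad\|\hat\xi-\xi\|\le C_1(\sigma_s(\xi)/\sqrt s+\eta).$$

For a grid $\Gamma=f+\lambda\mathbb Z^m$, let $Q_\Gamma$ round each coordinate to a nearest grid value. Let $\mathrm{dist}(\xi,\Gamma)$ be the $\ell_1$ distance. Define
$$\mathrm{Update}(\Gamma,\xi',y,\eta):=Q_\Gamma(\xi')+\mathrm{CS}\big(y-AQ_\Gamma(\xi'),\,\eta\big).$$

**Lemma 4 (rounding).** There is a constant $C_2\ge10$ such that the following hold.

1. Let $B\ge1$ and $\delta_{5C_2B}\le1/2$. Suppose that $\|y-A\xi\|\le\eta\le\lambda\sqrt B$, $\mathrm{dist}(\xi,\Gamma)\le B\lambda$, and $\|\xi'-\xi\|_1\le(C_2+1)B\lambda$. Then
$$\|\mathrm{Update}(\Gamma,\xi',y,\eta)-\xi\|_1\le C_2B\lambda.$$
2. For all $\xi,\xi'$, we have $\|Q_\Gamma(\xi')-\xi\|_1\le3\,\mathrm{dist}(\xi,\Gamma)+12\|\xi'-\xi\|^2/\lambda$.

*Proof:* 1) Wherever $Q_\Gamma(\xi')$ and $Q_\Gamma(\xi)$ differ, $\xi'$ is at least $\lambda/2$ from $Q_\Gamma(\xi)$. So they differ in at most $s:=\lceil2(C_2+2)B\rceil\le(2C_2+5)B$ coordinates. Hence $\sigma_s(\xi-Q_\Gamma(\xi'))\le B\lambda$. By Lemma 3 the error is at most $C_1(1+\sqrt{2C_2+5})B\lambda$. This is at most $C_2B\lambda$ if $C_2$ is large.

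2) Consider one coordinate. Let $e=|\xi'_i-\xi_i|$, and let $e'$ be the distance from $\xi_i$ to the grid. The error is always at most $e+\lambda/2$. If $e\ge\lambda/4$, this is at most $12e^2/\lambda$. If $e<\lambda/4\le e'$, it is at most $3e'$. If both are below $\lambda/4$, the error equals $e'$. ∎

Next we obtain $x_t$ modulo $M$ from slope estimates $\hat v_j$. The idea is to find a recent time at which a coordinate is locally extreme, because its value then is $0$ or $\pm M$. For a scalar sequence $p$, let
$$\Phi(p,u):=\min\Big\{\max_{|u'-u|\le d}p(u')-p(u),\ \ p(u)-\min_{|u'-u|\le d}p(u')\Big\}.$$

**Definition 3 (the grid $\Gamma_t$).** For each index $i$, set $\hat p(u):=-\sum_{j=u+1}^t(\hat v_j)_i$ for $t-6d\le u\le t$. Let $\hat u$ minimize $\Phi(\hat p,u)$ over $t-5d\le u\le t-d$, and put $(f_t)_i:=-\hat p(\hat u)$. Define $\Gamma_t:=f_t+M\mathbb Z^m$.

**Lemma 5 (slopes determine values modulo $M$).** For $t\ge6d$,
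$$\mathrm{dist}(x_t,\Gamma_t)\le3\sum_{j=t-6d+1}^t\|\hat v_j-v_j\|_1.$$

*Proof:* Fix $i$. Let $p(u):=(x_u)_i$ and $\eta_i:=\sum_j|(\hat v_j-v_j)_i|$, summed over the same range. Increments of $p$ and $\hat p$ differ by at most $\eta_i$. Hence $|\Phi(p,u)-\Phi(\hat p,u)|\le\eta_i$.

First, the distance from $p(u)$ to $M\mathbb Z$ is at most $\Phi(p,u)$. Indeed, if $p(u)\notin M\mathbb Z$, then $u$ is inside a ramp, and both ends of that ramp are within $d$ of $u$.

Second, $\Phi(p,u)=0$ for some $u\in[t-5d,t-d]$. This is clear if $|p(u)|=M$ somewhere in that interval. Otherwise $p$ vanishes on $[t-4d,t-2d]$, and $u=t-3d$ works.

It follows that $\Phi(p,\hat u)\le2\eta_i$, so $p(\hat u)$ is within $2\eta_i$ of $M\mathbb Z$. Finally, $p(t)-(f_t)_i$ is within $\eta_i$ of $p(\hat u)$. Sum over $i$. ∎

> **Algorithm 1 (Rounded CS)**
>
> *Initialization.* For $\tau\le t\le t_0$, set $\hat D_t=Q_{\tau r\mathbb Z^m}(\tilde x_t-\tilde x_{t-\tau})$ and $\hat v_t=\hat D_t/\tau$. Set $\hat x_{t_0}=Q_{\Gamma_{t_0}}(\tilde x_{t_0})$.
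>
> For $t>t_0$, do
> 1. *Slopes.* Set $\hat D_t=\mathrm{Update}(\tau r\mathbb Z^m,\hat D_{t-1},y_t-y_{t-\tau},2\epsilon)$ and $\hat v_t=\hat D_t/\tau$.
> 2. *Values.* Set $\hat x_t=\mathrm{Update}(\Gamma_t,\hat x_{t-1},y_t,\epsilon)$.
> 3. *Support.* Output $\hat N_t=\{i:|(\hat x_t)_i|>M/2\ \text{ or }\ |(\hat v_t)_i|>r/2\}$.

### A. Stability results

**Theorem 2 (stability of rounded CS).** Assume Signal Model 1 with equal rates. There is an absolute constant $C$ such that, if $CK\le S_0$ and $\delta_{CK}\le1/2$, then Algorithm 1 is stable with bound $CK$. Moreover, $\|\hat x_t-x_t\|_1\le CKM$ for all $t>t_0$.

*Proof:* See Appendix C. We apply Lemma 4 inductively to each recursion and connect the two by Lemma 5.

**Theorem 3 (fast ramps).** Assume Signal Model 1 with equal rates and $R\ge36$. If $n>40S_a\log(m/S_a)/\log R$, then there is a matrix for which exhaustive search is stable with bound $S_a$.

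*Proof:* See Appendix D.

Matrices with $\delta_s\le1/2$ exist once $n\ge Cs\log(em/s)$ [13, Chapter 9]. Combining Theorem 1 with Theorem 2 for $R<36$, and with Theorem 3 for $R\ge36$, gives the main result.

**Corollary 1 (measurement threshold).** Assume Signal Model 1 with equal rates, $m\ge CS_0$, and $CK\le E\le0.8S_0$. Let $n^*$ be the least $n\ge1$ for which some matrix and some causal algorithm are stable with bound $E$. Then
$$\frac{c\,K\log(m/S_0)}{\log(2+R)}\ \le\ n^*\ \le\ 1+\frac{C\,K\log(m/K)}{\log(2+R)}.$$

The logarithms in the numerators have the same order if $S_0\le m^{0.99}$, or if $m\ge S_0^2/S_a$. For slow ramps, the error bound of Theorem 2 is also optimal.

**Proposition 2 (error floor).** Assume equal rates, $\tau\ge8$ and $K\le S_0$. For any $n$ and any $A$, no algorithm is stable with a bound below $K/8$.

*Proof:* See Appendix E.

### B. Discussion

When $S_0\le m^{0.99}$, Corollary 1 has three regimes.

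| Rate | Order of $n^*$ |
|---|---|
| $R\ge1$ | $1+S_a\log m/\log(2+R)$ |
| $d^{-3/2}\le R\le1$ | $(S_a\epsilon/r)^{2/3}\log m$ |
| $R\le d^{-3/2}$ | $(\epsilon/M)^2\log m$ |

The order of $n^*$ does not depend on $E$. Accepting $0.8S_0$ errors instead of $CK$ saves only a constant factor.

This makes Remark 4 of [1] quantitative. Fix $n$ with $CS_a\log m\le n\le dS_a\log m$, and let
$$r_c:=\epsilon S_a\Big(\frac{\log m}{n}\Big)^{3/2}.$$
For $r\ge Cr_c$, the error can be held at $O(S_a+(S_a\epsilon/r)^{2/3})$, which is $O(n/\log m)$. For $r\le c\,r_c$, it can be forced up to $0.9S_0$.

In particular, $O(S_a)$ errors are achievable in polynomial time with $n=O(S_a\log(m/S_a))$ and $r\ge\epsilon/\sqrt{S_a}$. Theorem 1 of [1] needs $n$ of order $S_0\log(m/S_0)$ and $r\ge8.79\epsilon$.

### C. Limitations

The constants are large. Unlike modified-CS, Algorithm 1 needs to know the model parameters, stores $O(\tau+d)$ past vectors, and needs $t_0+1$ initial frames. Its guarantee allows extras. The lower bound uses a fixed matrix and signal-dependent noise, both of which are allowed in [1].

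The general model of [1] also lets a ramp reverse direction. In that case one can run step 2 alone, with $\Gamma_t=M\mathbb Z^m$, and threshold at $M/2$. Lemma 4 with $B=C(K+dS_a)$ gives Theorem 2 with $K+dS_a$ in place of $K$. This changes only constants when $d=O(\tau)$. We have not determined the threshold for reversible ramps with $d\gg\tau$.

Finally, rounding relies on a common rate. The next section examines what remains without one.

## VI. Stability with Unequal Rates

Vaswani [1, Sec. III] suggests allowing each coefficient its own rate and final magnitude. The gains model this, and Theorem 1 already covers them. For random sequences, an upper bound follows from detecting corners.

> **Algorithm 2 (Corner detection, with integer parameters $h$ and $W$)**
>
> 1. *Flags.* Let $\rho=\min(h,d)r$. For multiples $u\ge2h$ of $h$, compute $\hat z_u=\mathrm{CS}(y_{u+h}-2y_u+y_{u-h},4\epsilon)$. Index $i$ has a *flag* at $u$ if $|(\hat z_u)_i|\ge\rho/6$.
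> 2. *Start and descent.* At time $t$, use only the flags with $t-2W\le u\le t-h$. For each $i$, let $u_1$ be its first flag. Let $u_2$ be its first flag after $u_1+d+2h$, or $\infty$ if there is none.
> 3. *Support.* Put $i$ in $\hat N_t$ if $u_1$ exists, $u_1\ge t-W$, and $t<u_2+d$.

### A. Results for unequal rates

**Theorem 4 (random sequences).** For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Assume the random model with any gains, and suppose that
$$4dS_a\le S_0,\qquad C_\gamma K\le S_0\le m/C_\gamma,\qquad\delta_{C_\gamma K}\le1/2.$$
Then, for suitable $h$ and $W$, Algorithm 2 has $\mathbb E\,\mathrm{err}_t\le\gamma S_0$ for all $t\ge C_\gamma S_0/S_a$. This holds for any noise satisfying (1), and no initial estimates are needed.

*Proof:* See Appendix F.

**Theorem 5 (worst-case reconstruction).** Let $4dS_a\le S_0$, $M\ge\epsilon$ and $2\le\kappa\le\sqrt{S_0}/60$. Suppose that some algorithm, given $x_0,\dots,x_{t_0}$ and all observations, achieves $\|\hat x_t-x_t\|\le\kappa\epsilon$ for all $t$, all sequences of Signal Model 1 with gains in $[1,2]$, and all noise. Then
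$$n\ge\frac{c\,S_0\log(m/S_0)}{\log\kappa}.$$

*Proof:* See Appendix G.

### B. Discussion

Let $R\le1$ and $S_0\le m^{0.99}$. Under the size assumptions of Theorem 4, Theorems 1 and 4 show that the threshold for a small mean support error is again of order $K\log m$. So this threshold does not depend on the rates being exactly equal.

Theorem 5 shows where [1] cannot be improved. The proof of [1, Theorem 1] uses only lower bounds on magnitudes, so it also gives $\kappa=8.79$ with gains in $[1,2]$. For that conclusion and large $S_0$, modified-CS uses the optimal order of measurements among all algorithms with a fixed matrix. This is so even though only $S_a$ new real numbers enter per frame.

## VII. Conclusions

For linear ramps with equal rates, a fixed matrix and bounded noise, we found the number of measurements needed for stable support tracking, up to constants and the ratio $\log(m/K)/\log(m/S_0)$. Above the threshold the support error is $O(K)$. Below it, nearly the whole support is lost. The thresholds for long reversible ramps and for time-varying matrices are not settled here.

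## Appendix

### A. Proof of Lemma 2

Let $Y_t:=Ax_t$ and $Z_{t,h}:=Az_{t,h}$. Condition on everything except the signs. Then $Z_{t,h}=\sum_p\sigma_pV_p$ is a sum over pulses, with fixed vectors $V_p$. By Proposition 1 and the column bound, $\sum_p\|V_p\|^2\le512F(h)$. Expanding the powers gives
$$\mathbb E\|Z_{t,h}\|^2\le512F(h),\qquad\mathbb E\|Z_{t,h}\|^4\le3\,(512F(h))^2.\tag{2}$$

*Construction.* Let $Q$ round to $\Lambda$. For multiples $t\ge0$ of $\tau$, set $y_t=Q(Y_t)$. Then take $h=\tau/2,\tau/4,\dots,1$ in turn. For each odd multiple $t$ of $h$, define
$$\bar y_t:=\tfrac12(y_{t-h}+y_{t+h}),\qquad\theta_h:=\tfrac{\epsilon}{12}(h/\tau)^{1/8},\qquad \mathcal B_t:=\{\|Z_{t,h}\|>\theta_h\}.$$
Set $y_t:=\bar y_t+\xi_t$, where $\xi_t:=\mathbf 1_{\mathcal B_t}\,Q(Y_t-\bar y_t)$.

*Noise bound.* Let $w_t=y_t-Y_t$. At multiples of $\tau$, and on $\mathcal B_t$, we have $\|w_t\|\le\epsilon/2$. At every midpoint,
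$$\bar y_t-Y_t=\tfrac12(w_{t-h}+w_{t+h})+\tfrac12Z_{t,h}.\tag{3}$$
So scale $h$ raises the bound on the noise by at most $\theta_h/2$. Since $\sum_{j\ge1}2^{-j/8}<12$, we always have $\|w_t\|\le\epsilon$.

*Entropy of the coarse values.* These are determined by $y_0$, $y_\tau$ and their second differences. Each second difference lies in $\Lambda$ and has norm at most $\|Z_{t,\tau}\|+2\epsilon$. By (2), Proposition 1 and Lemma 1, its entropy is at most $Cn\log(2+R)$.

*Entropy of the repairs.* For $h\le\tau/2$, we have $\mathbb E\|Z_{t,h}\|^4\le C\epsilon^4(h/\tau)^2$. Markov's inequality gives
$$\pi:=\Pr(\mathcal B_t)\le C(h/\tau)^{3/2},\qquad\mathbb E\big[\mathbf 1_{\mathcal B_t}\|Z_{t,h}\|\big]\le C\epsilon(h/\tau)^{13/8}.$$
By (3), $\|\xi_t\|\le\mathbf 1_{\mathcal B_t}(\|Z_{t,h}\|+3\epsilon)/2$. Apply Lemma 1 conditionally on $\mathcal B_t$, and use $H(\mathbf 1_{\mathcal B_t})\le C\pi^{5/6}$. This gives
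$$H(\xi_t)\le H(\mathbf 1_{\mathcal B_t})+n\,(3\pi+2\mathbb E\|\xi_t\|/\epsilon)\le Cn(h/\tau)^{5/4}.$$

A block of $\tau$ frames has $\tau/(2h)$ midpoints at scale $h$. So its repairs have total entropy at most $Cn\sum_h(h/\tau)^{1/4}\le Cn$. The coarse values and the repairs determine all the $y_t$. Summing over $\lceil T/\tau\rceil$ blocks proves the lemma. ∎

### B. Proof of Theorem 1

By conditioning on its random choices, we may take the algorithm to be deterministic. We may also assume $|\hat N_t|\le2S_0$, since a larger set has greater error than the empty set. The input $U=(x_0,\dots,x_{t_0},y_1,\dots,y_T)$ takes finitely many values. By Lemma 2,
$$H(U)/T\le Cn\log(2+R)S_a/K+o(1).\tag{4}$$

Let $W:=\lceil20\mu\rceil$. Let $J_t$ be the set of pulses with $\max(0,t-W)\le a<t$. Let $X_t$ count the pulses of $J_t$ whose index is in $\hat N_t$. Let $O_t$ count the pulses outside $J_t$ that are alive at $t$. Then $|N_t\cap\hat N_t|\le X_t+O_t$.

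*Old pulses.* Pulses with $a\ge0$ contribute to $\mathbb EO_t$ at most
$$S_a\,\mathbb E(L-W)_+\le\frac{S_a\,\mathbb EL^2}{4W}\le\frac{S_0}{40}.$$
The initial pulses have finite expected lifetimes, so they add only $O(1)$ to $\sum_t\mathbb EO_t$.

*Recent pulses.* Fix a residue class modulo $W$, and let $X$ be the sum of $X_t$ over the times $t\le T$ in this class. The sets $J_t$ involved are disjoint and contain at most $TS_a$ pulses in total.

For a fixed input value $u$, let $X^u$ be the same count, computed with the deterministic sets that the algorithm outputs on $u$. Reveal the indices of the pulses in order. Each is conditionally uniform on at least $m/2$ values. So it falls in its prescribed set with conditional probability at most $p:=4S_0/m$. With $\lambda:=\frac12\log(1/p)$,
$$\mathbb Ee^{\lambda X^u}\le(1+pe^\lambda)^{TS_a}\le e^{\sqrt p\,TS_a}.$$
Let $P(u):=\Pr(U=u)$. Since $X=X^U$,
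$$\mathbb E\big[P(U)e^{\lambda X}\big]\le\sum_uP(u)\,\mathbb Ee^{\lambda X^u}\le e^{\sqrt p\,TS_a}.$$
Jensen's inequality now gives $\lambda\,\mathbb EX\le H(U)+\sqrt p\,TS_a$. Sum over the $W\le21S_0/S_a$ classes and use (4):
$$\frac1T\sum_{t\le T}\mathbb EX_t\le\frac{21S_0}{\lambda}\Big(\frac{Cn\log(2+R)}{K}+\sqrt p\Big)+o(1).$$

If $m\ge16S_0$, then $\lambda\ge\frac14\log(m/S_0)$. Under the hypotheses of the theorem, the right side is therefore at most $S_0/20+o(1)$. The mean overlap is at most $0.075S_0+o(1)$, and $\mathrm{err}_t\ge S_0-|N_t\cap\hat N_t|$. ∎

### C. Proof of Theorem 2

*Slopes.* Let $\lambda=\tau r$, so that $\epsilon\le\lambda\sqrt K$. An index with no corner in $(t-\tau,t)$ has $(D_t)_i\in\{0,\pm\lambda\}$. At most $4K$ indices have such a corner. Therefore
$$\mathrm{dist}(D_t,\lambda\mathbb Z^m)\le2K\lambda.$$
Also, by Proposition 1, $\|D_t-D_{t-1}\|_1=\|v_t-v_{t-\tau}\|_1\le4K\lambda$.

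Let $B_1:=4000K$. For $\tau\le t\le t_0$, part 2 of Lemma 4 gives
$$\|\hat D_t-D_t\|_1\le(6+12\cdot17.58^2)K\lambda\le B_1\lambda.$$
Now let $t>t_0$, and suppose that $\|\hat D_{t-1}-D_{t-1}\|_1\le C_2B_1\lambda$. Then $\|\hat D_{t-1}-D_t\|_1\le(C_2+1)B_1\lambda$. Part 1 of Lemma 4, with $\eta=2\epsilon$, gives $\|\hat D_t-D_t\|_1\le C_2B_1\lambda$.

The vector $D_t/\tau$ is the average of $v_{t-\tau+1},\dots,v_t$, so $\|D_t/\tau-v_t\|_1\le4Kr$. Hence, with $C_3:=4000C_2+4$,
$$\|\hat v_t-v_t\|_1\le C_3Kr\qquad(t\ge\tau).\tag{5}$$

*Values.* By (5) and Lemma 5, $\mathrm{dist}(x_t,\Gamma_t)\le18C_3KM$ for $t\ge t_0$. Moreover, $\|x_t-x_{t-1}\|_1\le2KM$ and $\epsilon\le M\sqrt K$.

Let $B_2:=55C_3K$. Part 2 of Lemma 4 gives $\|\hat x_{t_0}-x_{t_0}\|_1\le B_2M$. The same induction, now with $\lambda=M$ and $\eta=\epsilon$, gives
$$\|\hat x_t-x_t\|_1\le C_2B_2M\qquad(t\ge t_0).\tag{6}$$
Both inductions need only $\delta_{5C_2B_2}\le1/2$.

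*Support.* If $i\in N_t$, then $|(x_t)_i|=M$ or $|(v_t)_i|=r$. If $i\notin N_t\cup N_{t-1}$, both quantities vanish. Apart from the $S_a$ indices just removed, every miss or extra thus has a value error of at least $M/2$ or a slope error of at least $r/2$. By (5) and (6),
$$\mathrm{err}_t\le S_a+2C_2B_2+2C_3K\le CK.\qquad∎$$

### D. Proof of Theorem 3

Draw the entries of $A$ independently and uniformly from $[-n^{-1/2},n^{-1/2}]$. Every hyperplane section of the unit cube has volume at most $\sqrt2$ [14]. So, for fixed $k\ne0$, each entry of $Ak$ has density at most $\sqrt{n/2}/\|k\|$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. Hence
$$\Pr(\|Ak\|\le2\epsilon/r)\le\big(6\epsilon/(r\|k\|)\big)^n.$$

Let $\mathcal E$ be the set of integer vectors $k$ with at most $10S_a$ nonzeros, $\|k\|_\infty\le2d$, and $\|k\|^2\ge S_a$. Since $d\le m/(10S_a)$,
$$|\mathcal E|\le\binom m{10S_a}(5d)^{10S_a}\le(m/S_a)^{20S_a}.$$
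For $k\in\mathcal E$, the probability above is at most $(6/R)^n\le R^{-n/2}$. By the union bound, some $A$ has $\|Ak\|>2\epsilon/r$ for all $k\in\mathcal E$.

At time $t$, the algorithm finds any model sequence $x'$ consistent with the initial estimates and with $y_1,\dots,y_t$. It outputs the support of $x'_t$. Let $k_u:=(x_u-x'_u)/r$, an integer vector with entries at most $2d$ in magnitude. We claim that $\|k_u\|^2<S_a$ for all $u\le t$.

For $u\le t_0$, we have $\|k_u\|\le17.58\epsilon/r<\sqrt{S_a}$. Suppose that the claim holds at $u-1$ and $u$. The vector $k_{u+1}-2k_u+k_{u-1}$ has at most $8S_a$ nonzeros, so $k_{u+1}$ has at most $10S_a$. Consistency gives $\|Ak_{u+1}\|\le2\epsilon/r$. Thus $k_{u+1}\notin\mathcal E$, which proves the claim. Finally, $\mathrm{err}_t\le\|k_t\|^2<S_a$. ∎

### E. Proof of Proposition 2

Let $h=\tau/8$. Take two sequences that agree up to time $t_0$ and in which the oldest pulses always descend first. Place the pulses with $t_0\le a<t_0+h$ at indices $i_p$ in the first sequence and $i'_p$ in the second. Choose all these indices distinct and outside $N_{t_0}$. At least $S_0/2\ge hS_a$ older pulses have yet to descend, so none of the new pulses descends before $t_0+h$.

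Give corresponding pulses the same sign $\sigma_p$. Choose the signs in order of start time, so that each $\sigma_p(A_{i_p}-A_{i'_p})$ has nonpositive inner product with the sum of the earlier terms. Here $A_i$ is the $i$-th column of $A$. Every partial sum then has squared norm at most $16hS_a$.

For $t\le t_0+h$, the vector $A(x_t-x'_t)$ is $r$ times a sum of at most $\min(h,d)$ such partial sums. Therefore
$$\|A(x_t-x'_t)\|^2\le16F(h)\le4\epsilon^2.$$
The observations $y_t=A(x_t+x'_t)/2$ are valid for both sequences up to time $t_0+h$. At that time the supports differ in $2hS_a=K/4$ indices. So the error is at least $K/8$ for one of them. ∎

### F. Proof of Theorem 4

Take $h=\beta\tau$ and $W=\lceil\omega\mu\rceil$, where the integers $\beta,\omega$ depend only on $\gamma$. If $C_\gamma$ is large, then $4h\le W$. Fix $t\ge4W$. Call a pulse *relevant* if it is alive at some time in $[t-3W,t]$. There are at most $4WS_a$ relevant pulses.

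*Exceptional indices.* Call an index exceptional in any of the following cases.

1. Its entry in $\hat z_u-z_{u,h}$ has magnitude at least $\rho/6$ for some $u$ in use. By Lemma 3, $\|\hat z_u-z_{u,h}\|\le4C_1\epsilon\le4C_1\rho\sqrt K$. So there are at most $(2W/h)CK\le C\omega S_0/\beta$ such indices.
2. It carries two relevant pulses. Given the descent times, two pulses share an index with probability at most $2/m$. The expected number is at most $C\omega^2S_0^2/m$.
3. It carries a relevant pulse that is initial or has $L>W/2$. By Markov's inequality and Proposition 1, the expected number is at most
$$S_0\mu/W+S_a\,\mathbb E\big[(L+3W)\mathbf 1_{L>W/2}\big]\le CS_0/\omega.$$
4. It carries a pulse with $t-4W\le a<t$ and $b-a-d\le4h$. The geometric variable of Proposition 1 has mean at least $\mu/2$. So the expected number is at most $4WS_a\cdot10h/\mu\le C\omega\beta K$.
5. It has a corner within $3h$ of $t$. There are at most $28\beta K$ such indices.

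Choose $\omega$ large, then $\beta$, then $C_\gamma$. The expected total is then at most $\gamma S_0$. It remains to show that every other index $i$ is classified correctly.

*Location of the flags.* By case 1, every flag of $i$ is less than $h$ from a corner of a relevant pulse at $i$. If there is no such pulse, then $i$ is correctly excluded. Otherwise there is exactly one.

Let $k\in\{a,b\}$ satisfy $t-2W+h\le k\le t-2h$. Let $u$ be the multiple of $h$ with $u\le k<u+h$. By cases 2 to 4, $(x_{u-h})_i=(x_u)_i$ and
$$|(2z_{u,h}+z_{u+h,h})_i|=|(x_{u+2h}-x_u)_i|\ge\rho.$$
One of the two entries has magnitude at least $\rho/3$. So there is a flag within $h$ of $k$.

*Classification.* If $a<t-2W+h$, then $L\le W/2$ implies that the pulse is dead at $t$ and that all its flags precede $t-W$. So $i$ is correctly excluded.

Otherwise $|u_1-a|\le h$. Flags caused by $a$ or $a+d$ occur before $u_1+d+2h$. By case 4, flags caused by $b$ or $b+d$ occur after it. By case 5, either $b>t$ and $u_2=\infty$, or $b<t-3h$ and $|u_2-b|\le h$. Since $|b+d-t|>3h$, we have $t<u_2+d$ exactly when the pulse is alive at $t$. If it is alive, then also $u_1\ge t-W/2-h\ge t-W$. So $i$ is classified correctly. ∎

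### G. Proof of Theorem 5

Let $q:=\lfloor S_0/16\rfloor$, so that $\sqrt q\ge12\kappa$. It suffices to derive a contradiction from
$$(1+8\kappa)^n<(m/4q)^{q/2}.$$

*A vector close to the null space.* We use a standard packing argument, as in [9]. There are at least $(m/4q)^{q/2}$ index sets of size $q$ with pairwise intersections smaller than $q/2$ [13, Lemma 10.12]. On each set choose a sign vector $k$ with $\|Ak\|\le2\sqrt q$, which exists by averaging over signs. Comparing volumes shows that two of the images are within $\sqrt q/(2\kappa)$ of each other. The difference $e$ of the two sign vectors has at most $2q$ nonzeros and satisfies
$$\|e\|_\infty\le2,\qquad\|e\|_1\le2q,\qquad\|e\|>\sqrt q,\qquad\|Ae\|\le\sqrt q/(2\kappa).$$

*Two sequences.* We build $x$ and $x'$ with the same pulses, differing only in some gains after time $t_0$. Let $\lambda:=\kappa\epsilon/(M\sqrt q)\le1/12$ and $J:=2q$.

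Proceed in rounds $j=0,\dots,J$. In round $j$, treat the indices $i$ in the support of $e$ one at a time. Let the current pulse at $i$, if there is one, descend to zero. Then start a positive pulse at $i$, with gain $3/2+j\lambda e_i/J$ in $x$ and gain $3/2-j\lambda e_i/J$ in $x'$. Wait until it reaches its plateau before treating the next index.

All other additions and descents required by the model are made outside the support of $e$, identically in both sequences. This is possible because at least $S_0/2$ pulses are on their plateaus, $2q\le S_0/8$, $S_a\le S_0/4$ and $m\ge10S_0$.

At every time in round $j$,
$$x_t-x'_t=2M\lambda\big[(j/J)e-\xi\big]\quad\text{with}\quad\|\xi\|_1\le\|e\|_1/J+2\le3.$$
Hence
$$\|A(x_t-x'_t)\|\le2M\lambda\big(\sqrt q/(2\kappa)+6\big)\le2\epsilon.$$
After the last round, keep the pulses on the support of $e$ on their plateaus. The observations $y_t=A(x_t+x'_t)/2$ are then valid for both sequences at all times. But eventually $\|x_t-x'_t\|=2M\lambda\|e\|>2\kappa\epsilon$, so no estimate is within $\kappa\epsilon$ of both. ∎
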